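\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\fix}{\operatorname{fix}}
\newcommand{\LL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}

\title{A Vanishing Fraction of the Nodes Suffices for Approximate State Tracking in Boolean Networks on Sparse Random Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
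Making a large Boolean network~(BN) observable can be very expensive. Weiss and Margaliot found that about~$69\%$ of the nodes of a random conjunctive~BN must be measured, even at the best edge density. We show that an arbitrarily small fraction suffices if the goal is to follow the current state and a small fraction of errors is tolerated.

Fix~$\varepsilon,\delta\in(0,1/2]$, and draw a random digraph with~$n$ nodes and bounded mean degree. With probability tending to one, \emph{every}~BN on this graph has an observer that reads~$\varepsilon n$ randomly placed sensors and, after $O(\varepsilon^{-1}\log^2(1/(\varepsilon\delta)))$ steps, is never wrong on more than~$\delta n$ state-variables. For each initial state, the probability that the sensor positions fail is exponentially small. The observer knows the update functions and runs in exponential time.

This follows from a necessary and sufficient condition that applies to any sequence of digraphs: all networks over all fixed finite alphabets can be approximately tracked from a vanishing fraction of the nodes if and only if they all have subexponentially many fixed points. For Erd\H{o}s-R\'enyi digraphs of large constant mean degree, we show that the delay is optimal up to logarithmic factors, and that some~BNs require on the order of~$n/\log n$ sensors. We also identify the constant~$69\%$ as~$e^{-1/e}$.
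\end{abstract}

\section{Introduction}\label{sec:intro}

A cell expresses thousands of genes, but an experiment can follow only a few of them over time. The same difficulty arises in most large dynamical systems, and it leads to a basic question: how many state-variables~(SVs) must be measured in order to infer the others~\cite{liu}? A device that performs this inference is called an \emph{observer}.

We study this question for Boolean networks~(BNs), a standard model of gene regulation~\cite{kauffman}, and for their multi-valued counterparts. Let~$G$ be a directed graph (digraph) on the nodes~$1,\dots,n$, and let~$Q$ be an alphabet of size~$q\ge2$. A \emph{$q$-ary network on~$G$} is a system
\begin{equation}\label{eq:net}
X_j(k+1)=f_j\big(X_i(k):\, i\in \mathcal N_{in}(j)\big),\qquad j=1,\dots,n,
\end{equation}
where every~SV takes values in~$Q$, and~$\mathcal N_{in}(j)$ is the set of in-neighbors of~$j$. The update functions~$f_j$ are arbitrary, and may ignore some of their arguments. A~BN is the case~$q=2$. A sensor at node~$j$ reports~$X_j(k)$ at every time~$k$. The network is \emph{observable} if the readings always determine~$X(0)$.

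Deciding observability is NP-hard~\cite{laschov}. For conjunctive~BNs, in which every update function is an~AND, Weiss and Margaliot~\cite{wm} gave an efficient algorithm that finds the minimal number of sensors. On directed Erd\H{o}s-R\'enyi graphs the answer turned out to be discouraging. Their simulations required about~$69.3\%$ of the nodes at the best edge probability, and they proved a lower bound of about~$63.2\%$ on the average. They asked what happens for more general~BNs, and later extended their method to a sufficient condition for arbitrary update functions~\cite{wm2}. Sun, Ching, and Akutsu~\cite{sun} showed that a positive fraction of the nodes is unavoidable whenever the update functions are nested canalyzing with a fixed number~$K\ge2$ of arguments.

These lower bounds come from information about~$X(0)$ that the first update erases. For monitoring and feedback, however, it is the \emph{current} state that matters. The ability to determine it is called reconstructibility~\cite{fv}. The general method for achieving it is to measure a \emph{feedback vertex set}, that is, a set of nodes that meets every cycle of~$G$. Fiedler et al.~\cite{fiedler} showed, for a class of differential equations, that these are exactly the sets that determine the long-term behavior for all choices of the nonlinearities. But in a random digraph of large constant mean degree such a set contains most of the nodes. Another method is to synchronize a copy of the network with the original. For chaotic random~BNs, the mean-field analysis and simulations in~\cite{mz} indicate that this requires a coupling above a positive threshold.

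All this suggests that a fixed share of the nodes must be measured. We show that this is not so once a small fraction of errors is allowed. We say that an observer \emph{$\delta$-tracks from time~$N$} if, at every time~$k\geq N$, its estimate of~$X(k)$ is wrong on at most~$\delta n$~SVs. The estimate may use the update functions and the readings up to time~$k$.

\begin{problem}\label{prob}
On which digraphs can every network be $\delta$-tracked using~$\varepsilon n$ sensors, for arbitrarily small~$\varepsilon$ and~$\delta$? How long must the observer wait?
\end{problem}

\begin{example}\label{ex}
Consider the~BN $X_j(k+1)=X_{j-1}(k)X_{j-2}(k)$, with indices modulo~$n\ge3$. A state with a single one has the same successor as the zero state, so observability requires all~$n$ sensors. Yet, if we cut the ring into blocks of length at most~$w$ and measure the first two nodes of every block, then the state is known from time~$w$ on.

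Now consider~$n/2$ disjoint pairs of nodes, where the two nodes of a pair exchange their values at every step. A sensor says nothing about the other pairs, so tracking from few sensors is impossible.
\end{example}

The first graph in Example~\ref{ex} is easy because a few nodes meet all its cycles. The second is hard because it supports exponentially many fixed points. We prove that, when all finite alphabets are considered, many fixed points are the \emph{only} obstruction. A small feedback vertex set is not needed, and neither long attractors nor sensitivity to the initial condition prevents tracking.

Our contributions are the following.
\begin{enumerate}
\item We give a necessary and sufficient condition on a sequence of digraphs for Problem~\ref{prob} to have a positive answer over all finite alphabets. When it holds, randomly placed sensors work, with a delay that does not depend on~$n$ (Thms.~\ref{thm:iff} and~\ref{thm:obs}).
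\item We prove that sparse random digraphs satisfy this condition, even though the update functions may be chosen after the graph is revealed (Thm.~\ref{thm:fix} and Corollary~\ref{cor:main}).
\item For Erd\H{o}s-R\'enyi digraphs, we give lower bounds on the number of sensors and on the delay when the mean degree is a large constant (Prop.~\ref{prop:lower}). We also find the limiting cost of exact observability for a class that includes conjunctive and nested canalyzing~BNs (Prop.~\ref{prop:exact}).
\end{enumerate}
These results concern the information carried by the sensors. Our observer takes exponential time, and the sensors are drawn independently of the update functions and the initial state.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:main} treats arbitrary digraphs, and Section~\ref{sec:random} treats random ones. Section~\ref{sec:ext} adds inputs and disturbances, and Section~\ref{sec:disc} lists open problems. The Appendix proves a graph-theoretic claim used for the lower bounds.

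\section{Preliminaries}\label{sec:pre}

We write~$[i,j]:=\{i,\dots,j\}$, and~$\log$ is to base two. Digraphs may have loops, and a loop counts as a cycle. An event holds \emph{with high probability}~(w.h.p.) if its probability tends to one as~$n\to\infty$.

For a state~$x\in Q^n$, let~$x(t)$ be the state reached from~$x$ after~$t$ steps of~\eqref{eq:net}. We reserve~$X(k)$ for the true trajectory. A \emph{fixed point} is a state with~$x(1)=x$. Let~$H$ be the binary entropy function. For~$\delta\le1/2$, at most~$2^{H(\delta)n}q^{\delta n}$ states differ from a given state in at most~$\delta n$ coordinates.

Let~$\fix(G,a)$ be the largest number of fixed points of an $a$-ary network on~$G$. Its logarithm to base~$a$ is the \emph{guessing number} of~$G$, introduced by Riis in network coding~\cite{riis,gr}. A network can be extended to a larger alphabet without losing fixed points, so~$\fix(G,a)$ is non-decreasing in~$a$.

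If~$G'$ is obtained from~$G$ by deleting all arcs that enter a set of~$t$ nodes, then
\begin{equation}\label{eq:delete}
\fix(G,a)\le a^{t}\fix(G',a).
\end{equation}
Indeed, the fixed points with prescribed values on these nodes remain fixed when the update functions of these nodes are replaced by the prescribed constants. An acyclic network has one fixed point, so~\eqref{eq:delete} includes the classical bound~$\fix(G,a)\le a^\tau$, where~$\tau$ is the minimal size of a feedback vertex set~\cite{riis,aracena}.

\section{Main Results}\label{sec:main}

Throughout,~$\varepsilon,\delta\in(0,1/2]$.

\begin{definition}\label{def:track}
Let~$G_n$ be a digraph with~$n$ nodes. The sequence~$(G_n)$ is \emph{sparsely trackable} if the following holds for all~$q,\varepsilon,\delta$ and all sufficiently large~$n$. For every $q$-ary network on~$G_n$ and every probability distribution of~$X(0)$, there exist a set of at most~$\varepsilon n$ sensors, a time~$N$, and an observer that $\delta$-tracks from time~$N$ with probability at least~$1/2$.
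\end{definition}

This is a weak requirement, as the sensors may be tailored to the network and the delay is unrestricted. It nevertheless limits the number of fixed points.

\begin{fact}\label{fact:nec}
If~$(G_n)$ is sparsely trackable, then~$\fix(G_n,a)=2^{o(n)}$ for every fixed~$a\ge2$.
\end{fact}

\begin{proof}[Proof of Fact~\ref{fact:nec}]
Take an $a$-ary network with~$\fix(G_n,a)$ fixed points, and let~$X(0)$ be uniform on them. The readings are constant in time, so the estimate at time~$N$ takes at most~$a^{\varepsilon n}$ values. At least half of the fixed points differ from one of these values in at most~$\delta n$ coordinates. Hence
\[
\fix(G_n,a)\le 2\cdot a^{(\varepsilon+\delta)n}\,2^{H(\delta)n}
\]
for all large~$n$. Since~$\varepsilon$ and~$\delta$ are arbitrary, the result follows.
\end{proof}

\subsection{Necessary and Sufficient Condition for Tracking}

The converse of Fact~\ref{fact:nec} is also true.

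\begin{theorem}\label{thm:iff}
A sequence~$(G_n)$ is sparsely trackable if and only if~$\fix(G_n,a)=2^{o(n)}$ for every fixed~$a\ge2$.
\end{theorem}

We prove sufficiency in a stronger, non-asymptotic form. Given~$q,\varepsilon,\delta$, define
\begin{equation}\label{eq:par}
L:=\left\lceil\log\frac{8\log q}{\varepsilon\delta}\right\rceil,\qquad
T:=\left\lceil\frac{128L}{\varepsilon}\right\rceil,\qquad N:=LT.
\end{equation}

\begin{theorem}\label{thm:obs}
Let~$G$ be a digraph with~$n$ nodes such that
\begin{equation}\label{eq:hyp}
n\ge T\qquad\text{and}\qquad n^2\fix(G,q^T)\le 2^{\varepsilon\delta n/32}.
\end{equation}
Place sensors at a sequence of~$\lfloor\varepsilon n\rfloor$ independent, uniformly chosen nodes. Then every $q$-ary network on~$G$ has an observer with the following property. For each initial state, the observer $\delta$-tracks from time~$N$, except with probability at most
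\begin{equation}\label{eq:beta}
\beta:=(L+1)\exp\left(-\frac{\varepsilon\delta n}{8T\log q}\right)
\end{equation}
over the choice of the sensors.
\end{theorem}

Note that a single event of probability at least~$1-\beta$ covers all times~$k\ge N$. Also, fix any distribution of~$X(0)$. By Markov's inequality, all but a fraction~$\sqrt\beta$ of the sensor sequences work for a set of initial states of probability at least~$1-\sqrt\beta$.

The idea of the proof is as follows. The sensors cannot deliver more than the~$n\log q$ bits contained in~$X(0)$. So, after many sensors have been read, the time series of one more random node holds little surprise. This means that at a typical time the value of a typical node can be predicted from \emph{its own later values}. The next result shows that few states have this property, because they can all be turned into fixed points of one network on the same graph.

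\begin{lemma}\label{lem:loop}
Consider a $q$-ary network on~$G$, and let~$t\in[1,T]$. For every node~$j$ and every word~$v\in Q^{t-1}$, let~$\pi_j(\cdot\,|\,v)$ be a probability distribution on~$Q$. Then
\begin{equation}\label{eq:kraft}
\sum_{x\in Q^n}\ \prod_{j=1}^n\pi_j\big(x_j(0)\,\big|\,x_j(1),\dots,x_j(t-1)\big)\le\fix(G,q^T).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:loop}]
For every~$j$ and~$v$, independently draw a letter~$g_j(v)$ from~$\pi_j(\cdot\,|\,v)$. Define a network on~$G$ with alphabet~$Q^t$, where the positions in a word are numbered~$0,\dots,t-1$. Node~$j$ reads the words of its in-neighbors. For each~$u\in[0,t-2]$ it applies~$f_j$ to their letters in position~$u$, and calls the result~$v_{u+1}$. With~$v:=(v_1,\dots,v_{t-1})$, its new value is the word~$(g_j(v),v_1,\dots,v_{t-1})$.

A state of this network is a fixed point exactly when it lists the states $x(0),\dots,x(t-1)$ of a trajectory of the original network, and
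\[
x_j(0)=g_j\big(x_j(1),\dots,x_j(t-1)\big)\qquad\text{for all }j.
\]
The expected number of fixed points is therefore the left-hand side of~\eqref{eq:kraft}. For every outcome of the draws, their number is at most~$\fix(G,q^t)\le\fix(G,q^T)$.
\end{proof}

The observer keeps a list of candidates for the current state. It works in~$L$ rounds of~$T$ time steps, and each round halves the bound on the logarithm of the list size. A round uses its own batch of
\[
m:=\lfloor\varepsilon n/(2L)\rfloor
\]
sensors. Since~$\varepsilon n\ge\varepsilon T\ge128L$, we have~$m\ge\varepsilon n/(4L)$, and thus
\begin{equation}\label{eq:mT}
mT\ge32n.
\end{equation}

Algorithm~\ref{alg} describes one round. For a positive probability distribution~$R$ on~$Q^T$ and~$u\in[0,T-1]$, let~$R^u(b\,|\,v)$ be the conditional probability that the letter in position~$u$ is~$b$, given that the letters in positions~$u+1,\dots,T-1$ spell~$v$.

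\begin{algorithm}[H]
\caption{One round of list reduction}\label{alg}
\begin{algorithmic}[1]
\Require A number~$h$, a list~$\LL$ of at most~$2^h$ candidates for~$X(s)$, and the readings of nodes $j_1,\dots,j_m$ on~$[s,s+T-1]$.
\Ensure A list~$\LL'$ of candidates for~$X(s+T)$.
\State $\LL'\gets\emptyset$
\For{$i=0$ to $m-1$}
\State let $\LL_i$ be the set of $x\in\LL$ whose trajectories reproduce the readings of $j_1,\dots,j_i$
\For{$j=1$ to $n$}
\State let $P_{ij}$ be the distribution of $(x_j(0),\dots,x_j(T-1))$ for $x$ uniform in $\LL_i$
\Statex \hspace{3em}(if $\LL_i$ is empty, take the uniform distribution on $Q^T$)
\State $R_{ij}\gets(1-q^{-T})P_{ij}+q^{-2T}$
\EndFor
\For{all $u\in[0,T-1]$ and all $x\in Q^n$}
\If{$\prod_{j}R_{ij}^u\big(x_j(0)\,|\,x_j(1),\dots,x_j(T-1-u)\big)\ge2^{-h/4}$}\label{step:test}
\State add $x(T-u)$ to $\LL'$
\EndIf
\EndFor
\EndFor
\State return $\LL'$
\end{algorithmic}
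\end{algorithm}

\begin{proposition}\label{prop:round}
Suppose that~\eqref{eq:hyp} holds and that~$h\ge\varepsilon\delta n/8$.
\begin{enumerate}[(a)]
\item The output of Algorithm~\ref{alg} always satisfies~$|\LL'|\le2^{h/2}$.
\item Fix~$\LL$ and the true trajectory, with~$X(s)\in\LL$. If~$j_1,\dots,j_m$ are independent and uniform, then~$X(s+T)\in\LL'$ except with probability at most~$\exp(-h/(T\log q))$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Prop.~\ref{prop:round}]
Fix~$i$ and~$u$. By Lemma~\ref{lem:loop} with~$t=T-u$, at most~$2^{h/4}\fix(G,q^T)$ states pass the test in step~\ref{step:test}. There are~$mT\le n^2$ pairs~$(i,u)$, so~\eqref{eq:hyp} yields
\[
|\LL'|\le2^{h/4+\varepsilon\delta n/32}\le2^{h/2}.
\]
This proves~(a).

For~(b), let~$w_j:=(X_j(s),\dots,X_j(s+T-1))$ be the true word at node~$j$, and let
\[
\lambda_{ij}:=-\log R_{ij}(w_j).
\]
Then~$0\le\lambda_{ij}\le\Lambda:=2T\log q$. Define~$\LL_m$ in the same way as the other~$\LL_i$. All these sets contain~$X(s)$, and~$P_{i-1,j_i}(w_{j_i})=|\LL_i|/|\LL_{i-1}|$. Hence
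\begin{equation}\label{eq:tele}
\sum_{i=1}^m\lambda_{i-1,j_i}\le\log\frac{|\LL_0|}{|\LL_m|}-m\log(1-q^{-T})\le h+2^{1-T}n\le2h.
\end{equation}
The last step uses~$2^{1-T}n\le2^{-L}n\le\varepsilon\delta n/8$.

Let~$Z_i:=\lambda_{i-1,j_i}/\Lambda$, so that~$0\le Z_i\le1$. The conditional mean of~$Z_i$ given~$j_1,\dots,j_{i-1}$ is
\[
z_i:=\frac1{n\Lambda}\sum_{j=1}^n\lambda_{i-1,j}.
\]
By convexity,
\[
\E[e^{-Z_i}\mid j_1,\dots,j_{i-1}]\le1-(1-e^{-1})z_i\le e^{-z_i/2},
\]
and therefore~$\E\exp\big(\sum_i(z_i/2-Z_i)\big)\le1$. If~$z_i>8h/(m\Lambda)$ for every~$i$, then~\eqref{eq:tele} gives $\sum_i(z_i/2-Z_i)>2h/\Lambda$. By Markov's inequality, this has probability at most~$e^{-2h/\Lambda}=\exp(-h/(T\log q))$.

Outside this event there is an~$i\in[0,m-1]$ such that
\[
\sum_{j=1}^n\lambda_{ij}\le\frac{8hn}{m}\le\frac{hT}{4},
\]
where we used~\eqref{eq:mT}. Factoring each~$R_{ij}(w_j)$ from the last letter to the first turns this into
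\[
\prod_{u=0}^{T-1}\ \prod_{j=1}^nR^u_{ij}\big(X_j(s+u)\,\big|\,X_j(s+u+1),\dots,X_j(s+T-1)\big)\ge2^{-hT/4}.
\]
For some~$u$ the inner product is at least~$2^{-h/4}$. For this pair~$(i,u)$ the state~$x=X(s+u)$ passes the test in step~\ref{step:test}, so~$x(T-u)=X(s+T)$ is added to~$\LL'$.
\end{proof}

The two theorems now follow.

\begin{proof}[Proof of Thm.~\ref{thm:obs}]
Take~$L$ batches of~$m$ sensors and a last batch of~$m':=\lfloor\varepsilon n/2\rfloor\ge\varepsilon n/4$ sensors. This is possible because~$Lm+m'\le\lfloor\varepsilon n\rfloor$. The observer proceeds as follows.
\begin{enumerate}[(a)]
\item Start with the list~$Q^n$.
\item For~$\ell=0,\dots,L-1$, run Algorithm~\ref{alg} on the current list with~$s=\ell T$, $h=2^{-\ell}n\log q$, and a new batch. Let~$\LL^*$ be the final list, in any fixed order.
\item At time~$k\ge N$, find the first~$x\in\LL^*$ whose trajectory reproduces the readings of the last batch on~$[N,k]$, and output~$x(k-N)$. If there is none, output any state.
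\end{enumerate}

By~\eqref{eq:par}, every round has~$h\ge\varepsilon\delta n/8$, and~$2^{-L}n\log q\le\varepsilon\delta n/8$. Fix~$X(0)$. Each batch is independent of the list that it processes. Prop.~\ref{prop:round} thus shows that~$|\LL^*|\le2^{\varepsilon\delta n/8}$, and that~$X(N)\in\LL^*$ except with probability at most~$L\exp(-\varepsilon\delta n/(8T\log q))$.

Condition on the first~$L$ batches. For~$x\in\LL^*$ and~$k\ge N$, let
\[
D_x(k):=\{j:\ x_j(t-N)\ne X_j(t)\text{ for some }t\in[N,k]\}.
\]
These sets increase with~$k$ and do not depend on the last batch. If~$|D_x(k)|$ ever exceeds~$\delta n$, let~$k_x$ be the first time that it does. The last batch misses~$D_x(k_x)$ with probability at most~$(1-\delta)^{m'}\le e^{-\varepsilon\delta n/4}$. By the union bound, it meets all these sets except with probability at most~$e^{-\varepsilon\delta n/8}$.

If it meets all of them, then each such~$x$ is rejected at all times~$k\ge k_x$. So every candidate that survives at time~$k$ satisfies~$|D_x(k)|\le\delta n$. If also~$X(N)\in\LL^*$, then some candidate always survives. The two failure probabilities add up to at most~$\beta$.
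\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:iff}]
Necessity is Fact~\ref{fact:nec}. For sufficiency, fix~$q,\varepsilon,\delta$. The alphabet size~$q^T$ does not depend on~$n$, so~\eqref{eq:hyp} holds and~$\beta\le1/2$ for all large~$n$. Averaging Thm.~\ref{thm:obs} over~$X(0)$ shows that some sequence of sensors fails with probability at most~$\beta$.
\end{proof}

\begin{remark}
A rejected candidate is never used again, so the observer changes its choice only finitely many times. From then on its errors are confined to one set of at most~$\delta n$ nodes, and all other~SVs are reconstructed exactly.
\end{remark}

\subsubsection*{Complexity of the Observer}
For fixed~$q,\varepsilon,\delta$, the work per time step is~$q^nn^{O(1)}$ operations, counting an evaluation of an update function as one operation. Choosing the sensors requires no information about the network.

\section{Tracking on Random Digraphs}\label{sec:random}

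We now verify~\eqref{eq:hyp} for random graphs. It is enough that every arc has many possible origins.

\begin{definition}
Fix numbers~$d_1,\dots,d_n\ge0$, and give node~$j$ exactly~$d_j$ input slots. Each slot~$\alpha$ independently picks a node~$i$ with probability~$p_\alpha(i)$, and this creates an arc from~$i$ to the owner of the slot. Parallel arcs are merged. For~$M>1$, the resulting random digraph is \emph{$M$-diffuse} if~$p_\alpha(i)\le1/M$ for all~$\alpha$ and~$i$.
\end{definition}

Note that~$M\le n$. The wiring of Kauffman's model, with~$K$ independent uniform inputs per node, is $n$-diffuse. The definition also covers modular and spatial wirings with large neighborhoods, and wirings with hubs.

Let~$D(n,c/n)$ be the directed Erd\H{o}s-R\'enyi graph in which each of the~$n^2$ arcs appears independently with probability~$c/n$. It can be generated by drawing the~$d_j$ as independent Poisson variables with mean~$-n\ln(1-c/n)$ and then using uniform slots. Given the~$d_j$, it is therefore $n$-diffuse.

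\subsection{Fixed Points and Tracking}

\begin{theorem}\label{thm:fix}
Let~$G$ be $M$-diffuse and let~$a\ge2$. With probability at least~$1-2^{-n}$,
\[
\log\fix(G,a)\le\frac{56(\log a)^2}{\log M}\sum_{j=1}^na^{d_j}.
\]
\end{theorem}

For \emph{random} update functions, moments of the number of fixed points and short cycles are computed in~\cite{st,marcus}. Here the functions are chosen after the graph. We handle this with a bound on the $r$-th moment that is uniform for~$r$ up to order~$\log M$, which pays for a union bound over all functions. A related counting problem for linear functions is the minrank of a random graph~\cite{grw}.

\begin{lemma}\label{lem:moment}
Let~$A$ be an alphabet of size~$B$, with~$2\le B\le M^{1/4}$. Fix functions~$f_j:A^{d_j}\to A$, and then draw an $M$-diffuse wiring. The expected number of fixed points is at most~$4^n(2e)^{W}$, where~$W:=n+\sum_jd_j$.
\end{lemma}

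\begin{proof}[Proof of Lemma~\ref{lem:moment}]
For a family~$\mu=(\mu_\alpha)$ of distributions on~$A$, one for each slot, let~$\psi_j(\cdot\,;\mu)$ be the distribution of~$f_j$ when its arguments are independent and the argument in slot~$\alpha$ has distribution~$\mu_\alpha$. For~$x\in A^n$, define
\[
\mu^x_\alpha(b):=\sum_{i:\,x_i=b}p_\alpha(i).
\]
The slots are independent, so~$x$ is a fixed point with probability~$\prod_j\psi_j(x_j;\mu^x)$. If~$\mu^x$ did not depend on~$x$, these products would sum to one. We approximate~$\mu^x$ using only a few coordinates of~$x$, as in Maurey's sampling argument~\cite{pisier}.

Fix~$x$. Let~$J$ contain each node independently with probability~$1/B$, and set
\[
\tilde\mu_\alpha(b):=B\sum_{i\in J:\,x_i=b}p_\alpha(i),\qquad \Delta_\alpha:=\|\tilde\mu_\alpha-\mu_\alpha^x\|_1.
\]
The variable~$\tilde\mu_\alpha(b)$ has mean~$\mu^x_\alpha(b)$ and variance at most~$B\mu_\alpha^x(b)/M$. By the Cauchy-Schwarz inequality,
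\[
\E\Delta_\alpha\le\sum_{b\in A}\sqrt{B\mu^x_\alpha(b)/M}\le B/\sqrt M\le1/B.
\]
Also~$\E|J|\log B\le n$. Hence for every~$x$ we can select a set~$J$ such that
\begin{equation}\label{eq:sketch}
|J|\log B+B\sum_\alpha\Delta_\alpha\le W.
\end{equation}
Call the pair~$(J,(x_i)_{i\in J})$ the \emph{sketch} of~$x$. By~\eqref{eq:sketch}, there are at most~$2^n2^W$ sketches.

Let~$\hat\mu_\alpha$ be a probability distribution nearest to~$\tilde\mu_\alpha$ in the~$\ell_1$ norm, chosen by a fixed rule. It depends only on the sketch. Since~$\|\hat\mu_\alpha-\mu^x_\alpha\|_1\le2\Delta_\alpha$, its total variation distance from~$\mu_\alpha^x$ is at most~$\Delta_\alpha$. Let~$\Delta(j)$ be the sum of~$\Delta_\alpha$ over the slots of node~$j$. Then
\[
\psi_j(x_j;\mu^x)\le\psi_j(x_j;\hat\mu)+\Delta(j)\le\big(\psi_j(x_j;\hat\mu)+1/B\big)\big(1+B\Delta(j)\big).
\]
Multiplying over~$j$ and using~\eqref{eq:sketch} gives
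\[
\prod_j\psi_j(x_j;\mu^x)\le e^{W}\prod_j\big(\psi_j(x_j;\hat\mu)+1/B\big).
\]
For a fixed~$\hat\mu$, the sum of the right-hand side over all~$x\in A^n$ is~$e^W2^n$. Summing over the sketches completes the proof.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:fix}]
Let~$V:=\sum_ja^{d_j}$. Since~$d+1\le a^d$, we have~$n\le W\le V$. Let~$r:=\lfloor\log M/(4\log a)\rfloor$. If~$r=0$, then the asserted bound exceeds~$n\log a$ and there is nothing to prove. Otherwise~$r\ge\log M/(8\log a)$.

Fix $a$-ary update functions on the slots, and let~$F$ be the number of fixed points. Running~$r$ copies of this network on the same wiring gives a network with alphabet size~$a^r\le M^{1/4}$ and~$F^r$ fixed points. Lemma~\ref{lem:moment} yields~$\E F^r\le(8e)^V\le2^{5V}$, so
\[
\Pr\big(F^r>a^V2^{6V}\big)\le a^{-V}2^{-V}.
\]
There are~$a^V$ choices of the functions, and every $a$-ary network on~$G$ arises from one of them. Thus, with probability at least~$1-2^{-n}$,
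\[
\log\fix(G,a)\le\frac{V(\log a+6)}{r}\le\frac{56V(\log a)^2}{\log M}.\qedhere
\]
\end{proof}

We can now state the result announced in the title.

\begin{corollary}\label{cor:main}
Condition~\eqref{eq:hyp}, and hence the conclusion of Thm.~\ref{thm:obs} for every $q$-ary network on~$G$, holds in each of the following cases.
\begin{enumerate}[(a)]
\item With probability at least~$1-2^{-n}$, if~$G$ is $M$-diffuse, $\sum_jd_j\le\kappa n$, and~$M$ exceeds a constant that depends only on~$\kappa,q,\varepsilon,\delta$.
\item W.h.p., if~$G=D(n,c/n)$ and~$c,q,\varepsilon,\delta$ are fixed.
\item W.h.p., if every node has a fixed number~$K\ge1$ of independent uniform inputs, $q=2$, and
\[
\varepsilon=\delta=800K\,\frac{\log\log\log n}{\log\log n}.
\]
\end{enumerate}
In cases~(b) and~(c), the failure probability~$\beta$ tends to zero.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
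For~(a), let~$a:=q^T$, and choose an integer~$K\geq1$ with~$\kappa\log a/K\le\varepsilon\delta/64$. At most~$\kappa n/K$ nodes have more than~$K$ slots. Delete their slots, and apply~\eqref{eq:delete} and Thm.~\ref{thm:fix}. With probability at least~$1-2^{-n}$,
\[
\frac1n\log\big(n^2\fix(G,a)\big)\le\frac{2\log n}{n}+\frac{\varepsilon\delta}{64}+\frac{56a^K(\log a)^2}{\log M}.
\]
Since~$n\ge M$, this gives~\eqref{eq:hyp} once~$M$ is large enough.

Part~(b) follows from~(a), because the Poisson variables satisfy~$\sum_jd_j\le(c+1)n$ w.h.p.

In case~(c), for large~$n$ we have~$L\le3\log\log\log n$ and~$T\le129L/\varepsilon\le(\log\log n)/(2K)$. Thus~$2^{KT}\le\sqrt{\log n}$, and Thm.~\ref{thm:fix} gives
\[
\log\fix(G,2^T)\le56T^2n/\sqrt{\log n}=o(\varepsilon^2n).
\]
This implies~\eqref{eq:hyp}. The last assertion follows from~\eqref{eq:beta}.
\end{proof}

\subsection{Lower Bounds}

The following claim is proved in the Appendix. The constant~$300$ is not optimized.

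\begin{claim}\label{cl:cycles}
Fix~$c\ge300$. W.h.p., every feedback vertex set of~$D(n,c/n)$ has at least~$6n/7$ nodes, and the graph contains disjoint cycles, each of length at most~$2\log n+1$, that cover at least~$n/2$ nodes.
\end{claim}

The first assertion shows that Corollary~\ref{cor:main} cannot be obtained by cutting the cycles. The second limits how far our bounds can be improved.

\begin{proposition}\label{prop:lower}
Fix~$c\ge300$. W.h.p.,~$G=D(n,c/n)$ has the following properties.
\begin{enumerate}[(a)]
\item $\log\fix(G,2)=\Theta(n/\log n)$.
\item There is a~BN on~$G$ with the following property. If~$X(0)$ is uniform, and an observer with~$s$ sensors $(1/10)$-tracks from a time~$k$ with probability at least~$1/2$, then
\begin{equation}\label{eq:lower}
s\cdot\min\{k+1,\ 2\log n+1\}>n/4.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Prop.~\ref{prop:lower}]
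Let every node on the cycles of Claim~\ref{cl:cycles} copy its predecessor, and give all other nodes the constant function zero. There are at least~$n/(4\log n+2)$ cycles, and in a fixed point each of them can hold either value. This gives the lower bound in~(a). The upper bound follows from Thm.~\ref{thm:fix}, since~$\sum_j2^{d_j}=O(n)$ w.h.p.\ by Chebyshev's inequality.

For~(b), use the same~BN. At time~$k$ the cycles hold a fixed permutation of their initial bits. By then each sensor has seen at most~$\min\{k+1,2\log n+1\}$ of these bits. If~\eqref{eq:lower} fails, then at least~$n/4$ coordinates of~$X(k)$ are independent uniform bits that are independent of the readings. The number of errors on them is binomial with mean at least~$n/8$, so it exceeds~$n/10$ with probability tending to one.
\end{proof}

Thus, for the worst update functions on such a graph, the number of sensors needed is~$o(n)$ but~$\Omega(n/\log n)$. With~$\varepsilon n$ sensors and~$\delta=1/10$, the delay must exceed~$1/(4\varepsilon)-1$, while~\eqref{eq:par} gives~$O(\varepsilon^{-1}\log^2(1/\varepsilon))$.

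\subsection{Comparison With Exact Observability}

Call a Boolean function \emph{maskable} if, for each argument, the other arguments can be set so that this argument has no effect. A function fails to be maskable only if it is the~XOR of one argument with a function of the others. Hence every~AND, nested canalyzing, or threshold function that depends on at least two arguments is maskable.

\begin{proposition}\label{prop:exact}
Fix~$c,\gamma>0$. W.h.p.,~$G=D(n,c/n)$ has the following property. Consider any~BN on~$G$ in which the nodes of in-degree one copy or negate their input, and the nodes of larger in-degree have maskable functions. Then the minimal number of sensors that makes this~BN observable is within~$\gamma n$ of~$n\exp(-ce^{-c})$.
\end{proposition}

\begin{proof}[Proof of Prop.~\ref{prop:exact}]
Let~$p:=c/n$, and let~$U$ be the set of nodes that have no out-neighbor of in-degree one. Then
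\[
\E|U|/n=\big(1-p(1-p)^{n-1}\big)^n\to\exp(-ce^{-c}).
\]
The~$n$ in-neighborhoods are independent, and changing one of them changes~$|U|$ by at most one. By the bounded differences inequality,~$|U|/n$ has the same limit in probability.

The upper bound uses the observed paths of~\cite{wm,wm2}. For every node outside~$U$, choose an out-neighbor of in-degree one. This map is injective, so it partitions the nodes into cycles and into paths that end in~$U$. Measuring~$U$ and one node of each cycle reveals all the initial values. For fixed~$g$, the expected number of cycles of length at most~$g$ is bounded, and at most~$n/g$ disjoint cycles are longer. So w.h.p.\ this uses at most~$|U|+\gamma n/2$ sensors.

For the lower bound, discard every node~$i$ that has two out-neighbors with a common in-neighbor other than~$i$. The expected number of discarded nodes is at most~$n^4p^4=c^4$. Let~$i\in U$ be a node that was not discarded. All its out-neighbors have maskable functions, and their remaining arguments are disjoint. We can therefore mask~$X_i$ in all of them at once. This gives two states that differ only at~$i$ and have the same successor, so~$i$ must carry a sensor.
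\end{proof}

The function~$\exp(-ce^{-c})$ is minimized at~$c=1$, where it equals~$e^{-1/e}\approx0.6922$. This explains the value~$69.3\%$ in the simulations of~\cite{wm}. It also shows that, among edge probabilities~$c/n$, the value~$1/n$ remains the best one for this larger class of~BNs, which addresses a question raised there. By Corollary~\ref{cor:main}, the same networks can be approximately tracked from an arbitrarily small fraction of the nodes, for every~$c$.

\section{Extensions}\label{sec:ext}

\subsection{Networks With Inputs}

Suppose that the update functions vary with time in a known way, and that their sequence is independent of the sensor positions. This includes Boolean control networks driven by any open-loop input sequence. In the proof of Lemma~\ref{lem:loop}, position~$u$ can use the update function of the corresponding time step, and the auxiliary network is still a network on~$G$. No other step uses time invariance. So Thm.~\ref{thm:obs} holds with the same constants, provided that all trajectories in the observer are computed with the functions in force.

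\subsection{Networks With Unknown Disturbances}

Assume~\eqref{eq:hyp}, and suppose that at every step up to~$\rho n$~SVs are overwritten by arbitrary values. The disturbances are unknown to the observer and are independent of the sensor positions. This also models errors in~$\rho n$ of the update functions. Let~$\rho\le1/2$ satisfy
\[
N\big(H(\rho)+\rho\log q\big)\le\varepsilon\delta/8.
\]
Then there are at most~$2^{\varepsilon\delta n/8}$ disturbance patterns over~$N$ steps, and each one defines a time-varying network on~$G$.

At time~$k\ge N$, run the~$L$ rounds from time~$k-N$ for every pattern, and merge the final lists. By Prop.~\ref{prop:round}(a), the merged list has at most~$2^{\varepsilon\delta n/4}$ states. Output one that agrees with the last batch at time~$k$. Apply Prop.~\ref{prop:round}(b) to the true pattern, and the union bound to the merged list. For each fixed~$k\geq N$, this shows that the estimate has at most~$\delta n$ errors, except with probability at most~$\beta+(2/e)^{\varepsilon\delta n/4}$.

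\section{Discussion}\label{sec:disc}

We showed that approximate tracking from few sensors is governed by a static property of the graph, namely, the number of fixed points that it can support. Sparse random digraphs support few fixed points, even when their feedback vertex sets are very large. The high cost of observability found in~\cite{wm} therefore does not carry over to approximate tracking of the current state, whatever the update functions are. The condition does exclude graphs with linearly many loops or disjoint two-cycles, and Fact~\ref{fact:nec} shows that it must.

Several questions remain open. The upper bound in Corollary~\ref{cor:main} becomes meaningful only for enormous~$n$, and it is far from the lower bound in Prop.~\ref{prop:lower}. The loss comes from the union bound over all update functions on the alphabet~$Q^T$. We do not know whether~$O(n/\log n)$ sensors suffice.

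Our guarantee holds for each initial state with high probability over the sensors. We have not shown that one small set of sensors works for all initial states at once. Similarly, the necessity part of Thm.~\ref{thm:iff} uses multi-valued networks, and a characterization for~BNs alone is missing.

Finally, our observer enumerates the state space. It would be useful to identify classes of update functions for which a vanishing fraction of sensors can be combined with a polynomial-time observer.

\section*{Appendix: Proof of Claim~\ref{cl:cycles}}

Let~$b:=\lfloor n/14\rfloor$. The probability that there exist two sets of~$b$ nodes, not necessarily disjoint, with no arc from the first to the second is at most~$4^ne^{-cb^2/n}$. This tends to zero because~$300/196>\ln4$. Assume from now on that no such pair exists.

If~$2b$ nodes induced an acyclic subgraph, then in a topological order there would be no arc from the last~$b$ of them to the first~$b$. So every feedback vertex set has more than~$n-2b\ge6n/7$ nodes.

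Next we show that every set~$C$ of at least~$n/2\ge7b$ nodes contains a cycle of length at most~$2\log n+1$. Consider pairs of disjoint sets~$A^+,A^-\subseteq C$, each of size at most~$2b$, and write~$C':=C\setminus(A^+\cup A^-)$. Call such a pair admissible if~$A^+$ has at most~$|A^+|$ out-neighbors in~$C'$, and~$A^-$ has at most~$|A^-|$ in-neighbors in~$C'$. The empty pair is admissible. Choose an admissible pair that maximizes~$|A^+|+|A^-|$.

Since~$|C'|\ge3b$, at least~$b$ nodes of~$C'$ receive no arc from~$A^+$. Hence~$|A^+|<b$, and in the same way~$|A^-|<b$. Every non-empty~$A\subseteq C'$ with~$|A|\le b$ must then have more than~$|A|$ out-neighbors in~$C'\setminus A$, as otherwise it could be added to~$A^+$. The same holds for in-neighbors.

Fix~$v\in C'$. The set of nodes reachable from~$v$ inside~$C'$ in at most~$t$ steps at least doubles with each step, until its size exceeds~$b$. This happens for some~$t\le\log n$. The same is true for the set of nodes that reach~$v$. There is an arc from the first set to the second. It completes a closed walk of length at most~$2\log n+1$, and this walk contains a cycle.

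Removing such cycles one at a time, as long as at least~$n/2$ nodes remain, proves the claim.\hfill$\square$

\section*{Note on the Methods}
The telescoping bound~\eqref{eq:tele} is the argument behind the halving algorithm~\cite{littlestone} and the pinning lemma~\cite{montanari}. The test against the last batch in the proof of Thm.~\ref{thm:obs} is the Occam's razor argument of~\cite{blumer}. The Appendix uses a standard way of extracting an expanding subgraph. To our knowledge, Lemma~\ref{lem:loop} and the resulting reduction from observer design to counting fixed points are new.

\end{document}
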